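\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\Yt}{\widetilde{Y}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
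\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Maximum Principle for Partially Observed McKean--Vlasov Control with Vanishing Observation Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the necessary maximum principle of Xiong and Yang for McKean--Vlasov jump-diffusions observed through counting processes whose controlled intensities are bounded and may vanish. The control set is convex, the dynamics are Lipschitz, the costs grow quadratically, and the coefficients have continuous first derivatives with suitable growth. The proof uses no variational equation. An exact formula for the cost increment absorbs the change in the physical state distribution into one scalar function of the state, and its remainder is handled by Lipschitz stability and dominated convergence. Well-posedness of the state and adjoint equations is proved along the way, using moments of order at most four.
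\end{abstract}

\section{Introduction}

A controller who observes a system through event counts, and who also influences the event rates, may switch an observation channel off. The likelihood then vanishes on each history with an arrival in that channel, yet such histories can affect the cost to first order when the control is perturbed. Optimality conditions for these problems have to be derived without dividing by the intensity or the likelihood.

Maximum principles for systems with jumps and for partially observed systems were established by \citet{tangli1994} and \citet{tang1998}. \citet{tangxiong2024} treat weighted mean-field systems with jumps, using one adjoint for the state and one for the weight. \citet{xiongyang2026a} consider counting observations with uniformly positive intensities. \citet[Theorem~4.6]{xiongyang2026b} allow the intensities to vanish and to depend on the control and on the physical law of the state. Their proof, the only one we know of, solves a linearized system for the state and the likelihood and shows that the difference quotients converge to its solution. It then differentiates the cost and finally removes the linearized processes by duality.

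A different classical route compares the costs of two controls directly through the Hamiltonian. It goes back to the increment method of \citet{rozonoer1959}; see \citet{pogodaev2024} for recent deterministic developments. In stochastic control the same comparison is the usual first step towards sufficient conditions under convexity \citep{yongzhou1999,carmona2015}, and it reflects the role of the adjoint as a Lagrange multiplier \citep{backhoff2014}. Closest to our use of it, \citet[Lemma~2.3]{kerimkulov2021} estimate cost differences for ordinary diffusions by a second-order expansion. They assume bounded second derivatives and a diffusion coefficient that is affine in the state.

In this paper, we carry the increment method over to the model of \citet{xiongyang2026b}, with first derivatives only. Let $X$ be the state and $M$ the likelihood, and let bars refer to a baseline control. The physical state distribution is $\mu_t=\EE[M_t\delta_{X_t}]$. By the definition of the linear functional derivative, the expected change in the Hamiltonian $H$ caused by replacing $\bar\mu_t$ with $\mu_t$ is exactly
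\[
\int\psi_t\dd(\mu_t-\bar\mu_t)=\EE\bigl[M_t\psi_t(X_t)-\bar M_t\psi_t(\bar X_t)\bigr]
\]
for a deterministic function $\psi_t$. We may therefore freeze the measure at $\bar\mu_t$, provided that we add $M\psi_t(X)$ to $H$. The result is a function of finitely many real variables, and at the baseline its gradient consists of the two adjoint drivers and $H_u$. The fundamental theorem of calculus then gives the first-order term of the cost. The remainder is the product of a state--control increment, which is $O(\varepsilon)$, and a gradient increment, which tends to zero.

Under the Lipschitz and first-order regularity conditions in Assumptions~\ref{ass:lip} and~\ref{ass:diff}, we obtain the exact increment formula in Proposition~\ref{prop:increment}, the directional derivative of the cost in Theorem~\ref{thm:derivative}, and the maximum principle for a convex control set in Theorem~\ref{thm:SMP}. These conditions follow from those of \citet{xiongyang2026b}, and the Hamiltonian, the adjoint equations and the conclusion are the same as theirs. The first two results replace the whole variational part of their proof, namely Lemmas~3.1, 3.3 and~4.4, Propositions~3.5, 3.6 and~4.5, and Theorems~3.7 and~3.8 of that paper. Their differentiability results for the state and the physical measure are of independent interest, and we neither use nor reprove them. We do borrow two of their observations, the deterministic likelihood bound and a $W_1$ estimate, and we include the short proofs.

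The paper proceeds as follows. Section~\ref{sec:model} sets up the model and solves the state equation. Section~\ref{sec:increment} constructs the adjoint processes and computes the cost increment. Section~\ref{sec:smp} deduces the maximum principle.

\section{Model and well-posedness}\label{sec:model}

\subsection{Preliminaries}

Let $T>0$, and let $\EE$ denote expectation under a reference probability $\QQ$. There are three kinds of noise, all mutually independent: a $d_W$-dimensional Brownian motion $W$, a Poisson random measure with $\sigma$-finite intensity $\nu(\drm\zeta)\drm t$ on a standard Borel mark space $E$, and Poisson processes $Y_1,\dots,Y_n$ of rate $c>0$. The compensated jump noises are written $\Nt$ and $\Yt_k$. Let $\FF=(\mathcal F_t)_{t\le T}$ be the augmented filtration of all the noises, $\FF^Y$ that of $Y$, and $\cP^Y$ the predictable $\sigma$-field of $\FF^Y$.

The control set $U\subset\R^m$ is nonempty, closed and convex. The class $\Uad$ consists of the $U$-valued $\FF^Y$-predictable processes with $\|u\|_p^p:=\EE\int_0^T|u_t|^p\dd t<\infty$ for all $p\ge1$. We write $\Sp^p$ for the adapted c\`adl\`ag processes with $\|V\|_{\Sp^p}^p:=\EE\sup_{t\le T}|V_t|^p<\infty$. The probability measures on $\R^d$ with finite $p$th moment $m_p(\mu)$ form the space $\cP_p$, with Wasserstein distance $W_p$.

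For $u\in\Uad$, the state, the likelihood and the physical state distribution solve
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
\drm X_t&=b(t,X_{t-},\mu_t,u_t)\dd t+\sigma(t,X_{t-},\mu_t,u_t)\dd W_t+\int_E\eta(t,X_{t-},\mu_t,u_t,\zeta)\Nt(\drm\zeta,\drm t),\\
\drm M_t&=M_{t-}\sum_{k=1}^n\Bigl(\frac{\lambda_k(t,X_{t-},\mu_t,u_t)}{c}-1\Bigr)\dd\Yt_k(t),\\
\mu_t&=\EE[M_t\delta_{X_t}],\qquad X_0=x_0\in\R^d,\qquad M_0=1.
\end{aligned}\right.
\end{equation}
The problem is to minimize over $\Uad$ the cost
\[
J(u)=\EE\Bigl[M_T\Phi(X_T,\mu_T)+\int_0^TM_tf(t,X_{t-},\mu_t,u_t)\dd t\Bigr].
\]
All coefficients, and the derivatives introduced below, are deterministic and jointly Borel. The constant $C$ may change from line to line.

\begin{assumption}\label{ass:lip}
On $[0,T]\times\R^d\times\cP_1\times U$ we have $0\le\lambda_k\le c$, and each $\varphi\in\{b,\sigma,\eta,\lambda_1,\dots,\lambda_n\}$ satisfies
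\begin{align*}
|\varphi(t,x,\mu,u)-\varphi(t,x',\mu',u')|&\le C\bigl(|x-x'|+W_1(\mu,\mu')+|u-u'|\bigr),\\
|\varphi(t,x,\mu,u)|&\le C\bigl(1+|x|+m_1(\mu)+|u|\bigr).
\end{align*}
For $\eta$, the norm is that of $L^2(\nu)\cap L^4(\nu)$.
\end{assumption}

\begin{assumption}\label{ass:diff}
Let $\varphi$ be any of $b,\sigma,\eta,\lambda_k,f,\Phi$, with measure argument in $\cP_2$ and with $\eta$ regarded as $L^2(\nu)$-valued. Put $A=1+|x|^2+m_2(\mu)+|u|^2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For fixed $(t,\mu)$, the map $\varphi$ is $C^1$ in $(x,u)$, with $u$ in a neighbourhood of $U$. It has a linear functional derivative $\varphi_\mu$, that is,
\begin{equation}\label{eq:flat}
\varphi(t,x,\mu',u)-\varphi(t,x,\mu,u)=\int_0^1\!\!\int\varphi_\mu\bigl(t,x,(1-\tau)\mu+\tau\mu',u;y\bigr)(\mu'-\mu)(\drm y)\dd\tau .
\end{equation}
This derivative vanishes at $y=0$ and is $C^1$ in $y$, with $\varphi_{\mu,1}:=\partial_y\varphi_\mu$.
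\item The derivatives obey the bounds
\begin{align*}
|\varphi_x|+|\varphi_u|&\le C,&|\varphi_\mu|+|\varphi_{\mu,1}|&\le C(1+|y|^2)&&\text{for }\varphi=b,\sigma,\eta,\lambda_k,\\
|\varphi|+|\varphi_x|+|\varphi_u|&\le CA,&|\varphi_\mu|+|\varphi_{\mu,1}|&\le CA(1+|y|^2)&&\text{for }\varphi=f,\Phi.
\end{align*}
\item For every $t$ and $K$, the maps $\varphi_\mu$ and $\varphi_{\mu,1}$ are continuous in $(x,\mu,u,y)$ on $\{m_4(\mu)\le K\}$, with the metric $W_2$ for $\mu$.
\end{enumerate}
\end{assumption}

\begin{remark}
Both assumptions are immediate from Assumptions~2.1--2.3 of \citet{xiongyang2026b}. Those require, among other things, bounds on $\eta$ and its derivatives in every $L^p(\nu)$, $2\le p<\infty$, and local uniform continuity of all the derivatives.
\end{remark}

We next state the standard results on which the proofs rely. Merge the jump noises into one compensated Poisson measure $\Nt^*$ on $E^*=E\sqcup\{1,\dots,n\}$, with intensity $\nu^*=\nu+c\sum_k\delta_k$. Let $\cH$ be the Hilbert space of predictable triples $(\alpha,\beta,\gamma)$ with
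\[
\EE\int_0^T\bigl(|\alpha_t|^2+|\beta_t|^2+\|\gamma_t\|_{L^2(\nu^*)}^2\bigr)\dd t<\infty .
\]
For such a triple, $V\sim(\alpha,\beta,\gamma)$ means that $V_0$ is constant and
\[
\drm V_t=\alpha_t\dd t+\beta_t\dd W_t+\int_{E^*}\gamma_t(\zeta)\Nt^*(\drm\zeta,\drm t).
\]
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item \emph{Maximal inequalities} \citep[Section~4.4]{applebaum2009}; for general marks see \citet{marinelli2014}. If $V\sim(\alpha,\beta,\gamma)$, then $V\in\Sp^2$ and
\[
\EE\sup_{s\le t}|V_s-V_0|^4\le C\,\EE\int_0^t\bigl(|\alpha_s|^4+|\beta_s|^4+\|\gamma_s\|_{L^2(\nu^*)}^4+\|\gamma_s\|_{L^4(\nu^*)}^4\bigr)\dd s .
\]
\item \emph{It\^o's product formula} \citep[Section~4.4]{applebaum2009}. If also $V'\sim(\alpha',\beta',\gamma')$, then
\[
\EE[V_T\cdot V_T']-V_0\cdot V_0'=\EE\int_0^T\bigl(V\cdot\alpha'+V'\cdot\alpha+\tr(\beta^\top\beta')+\langle\gamma,\gamma'\rangle_{L^2(\nu^*)}\bigr)\dd t .
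\]
\item \emph{Martingale representation} (\citealp{tangli1994}; \citealp[Section~5.3]{applebaum2009}). Every square-integrable $\FF$-martingale $V$ satisfies $V\sim(0,\beta,\gamma)$ for a unique pair $(\beta,\gamma)$.
\item \emph{Wasserstein distances} \citep[Remark~6.5 and Theorem~6.9]{villani2009}. The distance $W_1(\mu,\mu')$ is the supremum of $\int\phi\dd(\mu-\mu')$ over $1$-Lipschitz $\phi$ with $\phi(0)=0$. Also, $W_2(\mu^j,\mu)\to0$ if and only if $\int\phi\dd\mu^j\to\int\phi\dd\mu$ for all continuous $\phi$ of at most quadratic growth.
\end{enumerate}

\subsection{Well-posedness of the state equation}

The following lemma and estimate \eqref{eq:W1} below are the two observations taken from \citet[Lemmas~2.4 and~2.6]{xiongyang2026b}. Set $C_M=e^{ncT}$.

\begin{lemma}\label{lem:likelihood}
For predictable processes $0\le\lambda_k\le c$, the equation $\drm M=M_-\sum_k(\lambda_k/c-1)\dd\Yt_k$, $M_0=1$, has a unique solution. It satisfies $0\le M_t\le C_M$ and $\EE M_t=1$.
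\end{lemma}

\begin{proof}
The $Y_k$ have finitely many jumps, no two of them simultaneous, so the equation is solved pathwise. Between jumps $M$ grows at the exponential rate $\sum_k(c-\lambda_k)\in[0,nc]$. At a jump of $Y_k$ it is multiplied by $\lambda_k/c\in[0,1]$. This gives the bounds. The integrands are then bounded, so $M$ is a martingale.
\end{proof}

A single fixed-point argument now yields both existence and stability.

\begin{theorem}\label{thm:forward}
Under Assumption~\ref{ass:lip}, for each $u\in\Uad$ the system \eqref{eq:state} has a unique solution $Z^u=(X^u,M^u)\in\Sp^4$, and $0\le M^u\le C_M$. For each $r>0$ there is a constant $C_r$ such that
\begin{equation}\label{eq:stability}
\|Z^u-Z^{u'}\|_{\Sp^4}\le C_r\|u-u'\|_4\qquad\text{whenever }\|u\|_4,\|u'\|_4\le r .
\end{equation}
\end{theorem}

\begin{proof}
Write $D_t(V)=\EE\sup_{s\le t}|V_s|^4$. Let $\cZ$ be the closed set of $Z=(X,M)\in\Sp^4$ with $0\le M\le C_M$ and $\EE M_t=1$ for all $t$. For $Z\in\cZ$, the measure $\mu^Z_t=\EE[M_t\delta_{X_t}]$ is a probability with $m_p(\mu_t^Z)\le C_M\EE|X_t|^p$. By (S4) it is right-continuous, hence Borel, in $t$. The identity $M\phi(X)-M'\phi(X')=(M-M')\phi(X)+M'(\phi(X)-\phi(X'))$ and (S4) give
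\begin{equation}\label{eq:W1}
W_1(\mu_t^Z,\mu_t^{Z'})\le\|X_t\|_{L^2}\|M_t-M'_t\|_{L^2}+C_M\|X_t-X_t'\|_{L^2}.
\end{equation}

Define $\Gamma_uZ=(\check X,\check M)\in\cZ$ as follows. Evaluate $b,\sigma,\eta,\lambda_k$ at $(t,X_{t-},\mu_t^Z,u_t)$, obtain $\check X$ by integrating the right-hand side of the first line of \eqref{eq:state} from $x_0$, and obtain $\check M$ from Lemma~\ref{lem:likelihood}. By that lemma, the solutions of \eqref{eq:state} in $\Sp^4$ are exactly the fixed points of $\Gamma_u$.

Let $\|u\|_4\le r$. By (S1) and linear growth, there are constants $K=K(r)$ and $C_0$ with $D_t(\check X)\le K+C_0\int_0^tD_s(X)\dd s$. Hence $\Gamma_u$ preserves the nonempty closed set
\[
\cZ_r=\{Z\in\cZ:\ D_t(X)\le Ke^{C_0t}\text{ for all }t\},
\]
and by Gronwall's inequality this set contains every fixed point.

Now take $Z,Z'\in\cZ_r$ and $\|u\|_4,\|u'\|_4\le r$. By \eqref{eq:W1}, $W_1(\mu_t^Z,\mu_t^{Z'})^4\le C_rD_t(Z-Z')$. The integrands of the two likelihoods differ by at most $|\check M_--\check M'_-|+C_M|\lambda_k-\lambda_k'|/c$. Apply (S1) and the Lipschitz bounds, and remove the term in $\check M-\check M'$ by Gronwall's inequality. This gives
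\begin{equation}\label{eq:contraction}
D_t(\Gamma_uZ-\Gamma_{u'}Z')\le C_r\Bigl(\int_0^tD_s(Z-Z')\dd s+\|u-u'\|_4^4\Bigr).
\end{equation}
For $u=u'$, iteration yields $D_T(\Gamma_u^jZ-\Gamma_u^jZ')\le\frac{(C_rT)^j}{j!}D_T(Z-Z')$. Thus a power of $\Gamma_u$ is a contraction of $\cZ_r$, and $\Gamma_u$ has a unique fixed point. Applying \eqref{eq:contraction} and Gronwall's inequality to $Z^u$ and $Z^{u'}$ proves \eqref{eq:stability}.
\end{proof}

We write $\mu^u=\mu^{Z^u}$. Under Assumption~\ref{ass:diff}(ii), the cost $J(u)$ is finite.

\section{Adjoint equations and cost increments}\label{sec:increment}

From now on Assumptions~\ref{ass:lip} and~\ref{ass:diff} hold. We fix $\bar u\in\Uad$, not necessarily optimal, with solution $\bar Z=(\bar X,\bar M)$ and distribution flow $\bar\mu$.

One convention lets us treat the running and terminal costs together. The values of $f$ and of the controls at the single time $T$ do not affect the problem. We therefore give all controls one and the same deterministic value at $T$, and we set
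\[
f(T,x,\mu,u)=\Phi(x,\mu),\qquad\fm=(\drm t+\delta_T)\otimes\QQ .
\]
Then $J(u)=\int M^u_tf(t,X^u_t,\mu^u_t,u_t)\dd\fm$. Since $Z^u_t=Z^u_{t-}$ holds $\fm$-a.e., we omit left limits except where predictability matters.

\subsection{Adjoint equations}

For $\xi=(x,a,w)\in\R^d\times[0,C_M]\times U$ and $\Theta=(P,Q,R,\ell)\in\R^d\times\R^{d\times d_W}\times L^2(\nu;\R^d)\times\R^n$, the Hamiltonian is
\[
H(t,\xi,\mu;\Theta)=af+P\cdot b+\tr(Q^\top\sigma)+\int_ER\cdot\eta\dd\nu+a\sum_{k=1}^n\ell_k(\lambda_k-c),
\]
with the coefficients evaluated at $(t,x,\mu,w)$. Write $\nabla H=(H_x,H_a,H_u)$ for its gradient in $\xi$. By Assumption~\ref{ass:diff}(ii) and $0\le\lambda_k\le c$,
\begin{equation}\label{eq:Hbounds}
|\nabla H|\le C(A+|\Theta|),\qquad|H_\mu(y)|+|H_{\mu,1}(y)|\le C(A+|\Theta|)(1+|y|^2).
\end{equation}
The term $A$ comes only from the summand $af$.

In the adjoint equations, $\Theta_t=(P_{t-},Q_t,R_t,\ell_t)$ for $t<T$. We put $\Theta_T=0$, so that $H$ reduces to $a\Phi(x,\mu)$ at time $T$. Let $\bar\xi_t=(\bar X_{t-},\bar M_{t-},\bar u_t)$, and let $H_x(t)$, $H_a(t)$, $H_u(t)$ and $H_\mu(t;y)$ denote derivatives at $(t,\bar\xi_t,\bar\mu_t;\Theta_t)$. For $0\le t\le T$ define
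\begin{equation}\label{eq:g}
\bar\psi_t(y)=\EE[H_\mu(t;y)],\qquad
g_t=\bigl(H_x(t)+\bar M_{t-}\nabla\bar\psi_t(\bar X_{t-}),\ H_a(t)+\bar\psi_t(\bar X_{t-})\bigr).
\end{equation}
The adjoint system for $\bP=(P,p)\in\R^d\times\R$ is
\begin{equation}\label{eq:adjoint}
\drm\begin{pmatrix}P_t\\p_t\end{pmatrix}=-g_t\dd t+\begin{pmatrix}Q_t\\q_t^\top\end{pmatrix}\drm W_t+\int_E\begin{pmatrix}R_t(\zeta)\\\varrho_t(\zeta)\end{pmatrix}\Nt(\drm\zeta,\drm t)+\sum_{k=1}^n\begin{pmatrix}\Pi_{k,t}\\\ell_{k,t}\end{pmatrix}\drm\Yt_k(t),\qquad\bP_T=g_T .
\end{equation}
In short, $\bP\sim(-g,\beta,\gamma)$, where $\beta$ and $\gamma$ collect the martingale integrands. Written out, the terminal conditions are
\[
P_T=\bar M_T\bigl(\Phi_x(\bar X_T,\bar\mu_T)+\nabla\bar\psi_T(\bar X_T)\bigr),\qquad p_T=\Phi(\bar X_T,\bar\mu_T)+\bar\psi_T(\bar X_T),
\]
with $\bar\psi_T(y)=\EE[\bar M_T\Phi_\mu(\bar X_T,\bar\mu_T;y)]$. These are the vector and scalar adjoint equations of \citet[Section~4]{xiongyang2026b}, who write $\bar\psi_t(\bar X_{t-})$ and $\nabla\bar\psi_t(\bar X_{t-})$ as expectations over an independent copy.

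We solve the system by the usual contraction in an exponentially weighted norm \citep{elkaroui1997}.

\begin{proposition}\label{prop:adjoint}
System \eqref{eq:adjoint} has a unique solution with $\bP\in\Sp^2$ and $(\bP_-,\beta,\gamma)\in\cH$. Moreover, $g$ and $H_u$ belong to $L^2(\fm)$.
\end{proposition}

\begin{proof}
From an input $(\pi,\beta^0,\gamma^0)\in\cH$ read off the components $\Theta$, with $\pi$ in the place of $\bP_-$, and form $g$ by \eqref{eq:g}. Let $\bar A_t$ be the value of $A$ along the baseline, so that $\bar A\in L^2(\fm)$. By \eqref{eq:Hbounds}, $\bar\psi_t$ is $C^1$ for almost every $t$ and for $t=T$, and
\[
|g_t|\le C(\bar A_t+|\Theta_t|)+C(1+|\bar X_t|^2)\,\EE[\bar A_t+|\Theta_t|].
\]
As $\bar X\in\Sp^4$, we get $\EE|g_t|^2\le C\,\EE[\bar A_t^2+|\Theta_t|^2]$, and so $g\in L^2(\fm)$. Let $\delta$ denote differences arising from two inputs. The map $\Theta\mapsto g$ is affine, and its linear part is obtained by deleting $af$ from $H$. The same estimate therefore gives
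\begin{equation}\label{eq:glip}
\EE|\delta g_t|^2\le C\,\EE|\delta\Theta_t|^2,\qquad\delta g_T=0 .
\end{equation}

Set $\bP_t=\EE[g_T+\int_t^Tg_s\dd s\mid\mathcal F_t]$. Applying (S3) to $\bP_t+\int_0^tg_s\dd s$, we find $\bP\sim(-g,\beta,\gamma)$ for a unique $(\beta,\gamma)$, and $\bP\in\Sp^2$. The solutions of \eqref{eq:adjoint} correspond exactly to the fixed points of the map $(\pi,\beta^0,\gamma^0)\mapsto(\bP_-,\beta,\gamma)$ on $\cH$. For $\kappa>1$, apply (S2) with $V=V'=e^{\kappa t/2}\delta\bP$, which vanishes at $T$:
\[
\EE\int_0^Te^{\kappa t}\bigl(\kappa|\delta\bP|^2+|\delta\beta|^2+\|\delta\gamma\|^2_{L^2(\nu^*)}\bigr)\dd t\le\EE\int_0^Te^{\kappa t}\,2\,\delta\bP\cdot\delta g\dd t .
\]
Use $2\,\delta\bP\cdot\delta g\le(\kappa-1)|\delta\bP|^2+|\delta g|^2/(\kappa-1)$ and \eqref{eq:glip}. In the norm of $\cH$ weighted by $e^{\kappa t}$, the squared Lipschitz constant of the map is then at most $C/(\kappa-1)$. For large $\kappa$ the map is a contraction. Finally, $H_u\in L^2(\fm)$ by \eqref{eq:Hbounds}.
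\end{proof}

\subsection{An exact increment formula}

The process $\Theta$ is now fixed as the solution along the baseline, and we drop it from the notation. For $u\in\Uad$, let
\[
\xi^u=(X^u,M^u,u),\qquad\Delta\xi=\xi^u-\bar\xi,\qquad\mu_t^{u,\tau}=(1-\tau)\bar\mu_t+\tau\mu_t^u .
\]
Define a deterministic function $\psi^u_t$ and a random function $G^u_t$ of $\xi=(x,a,w)$ by
\begin{equation}\label{eq:G}
\psi_t^u(y)=\int_0^1\EE\bigl[H_\mu(t,\xi_t^u,\mu_t^{u,\tau};y)\bigr]\dd\tau,\qquad G_t^u(\xi)=H(t,\xi,\bar\mu_t)+a\,\psi_t^u(x).
\end{equation}
Since $\psi^{\bar u}=\bar\psi$, comparison with \eqref{eq:g} shows that
\begin{equation}\label{eq:gradient}
\nabla G^{\bar u}_t(\bar\xi_t)=\bigl(g_t,H_u(t)\bigr).
\end{equation}

We record the bounds that justify all the integrals below. Choose $\Xi\ge1$ in $L^4(\QQ)$ and $h\in L^4(\fm)$ such that $|X_t^u|,|\bar X_t|\le\Xi$ and $|u_t|,|\bar u_t|\le h_t$. Put $\Lambda_t=\Xi^2+h_t^2+|\Theta_t|$, so that $\Lambda\in L^2(\fm)$. We have $m_4(\mu_t^{u,\tau})\le C_M\EE\Xi^4$, and \eqref{eq:Hbounds} gives
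\begin{equation}\label{eq:dom1}
\bigl(|H_\mu|+|H_{\mu,1}|\bigr)(t,\xi_t^u,\mu_t^{u,\tau};y)\le C\Lambda_t(1+|y|^2).
\end{equation}
Call $t$ \emph{regular} if $\EE\Lambda_t<\infty$. Almost every $t$ is regular, and so is $T$. For regular $t$, the function $\psi_t^u$ is $C^1$ and may be differentiated under the integrals. By \eqref{eq:Hbounds} and \eqref{eq:dom1},
\begin{equation}\label{eq:dom2}
\sup_{0\le\theta\le1}|\nabla G_t^u(\bar\xi_t+\theta\Delta\xi_t)|\le C\bigl(\Lambda_t+\Xi^2\,\EE\Lambda_t\bigr)\in L^2(\fm).
\end{equation}
The constants in \eqref{eq:dom1} and \eqref{eq:dom2} depend on $u$ only through $\EE\Xi^4$.

\begin{proposition}\label{prop:increment}
For every $u\in\Uad$,
\begin{equation}\label{eq:increment}
J(u)-J(\bar u)=\EE\int_0^TH_u(t)\cdot(u_t-\bar u_t)\dd t+\int\rho^u\cdot\Delta\xi\dd\fm,
\end{equation}
where $\rho_t^u=\int_0^1\bigl[\nabla G_t^u(\bar\xi_t+\theta\Delta\xi_t)-\nabla G_t^{\bar u}(\bar\xi_t)\bigr]\dd\theta$.
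\end{proposition}

\begin{proof}
Let $\Delta$ denote the value along $u$ minus the value along $\bar u$. In particular, $\Delta H=H(t,\xi^u_t,\mu^u_t)-H(t,\bar\xi_t,\bar\mu_t)$. Apply (S2) to $\bP$ and $\Delta Z$, noting that $\Delta Z_0=0$ and $\bP_T=g_T$:
\begin{align*}
\EE[g_T\cdot\Delta Z_T]=\EE\int_0^T\Bigl(&-g\cdot\Delta Z+P\cdot\Delta b+\tr(Q^\top\Delta\sigma)\\
&+\int_ER\cdot\Delta\eta\dd\nu+\sum_k\ell_k\,\Delta[M(\lambda_k-c)]\Bigr)\dd t .
\end{align*}
The last four terms add up to $\Delta H-\Delta[Mf]$, and this quantity is zero at $t=T$. Since $J(u)-J(\bar u)=\int\Delta[Mf]\dd\fm$, we obtain
\begin{equation}\label{eq:classical}
J(u)-J(\bar u)=\int(\Delta H-g\cdot\Delta Z)\dd\fm .
\end{equation}

Fix a regular $t$. By \eqref{eq:flat} and Fubini's theorem, which applies by \eqref{eq:dom1},
\[
\EE\bigl[H(t,\xi_t^u,\mu_t^u)-H(t,\xi_t^u,\bar\mu_t)\bigr]=\int\psi_t^u\dd(\mu_t^u-\bar\mu_t)=\EE\bigl[M_t^u\psi_t^u(X_t^u)-\bar M_t\psi_t^u(\bar X_t)\bigr].
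\]
Add $\EE[H(t,\xi_t^u,\bar\mu_t)-H(t,\bar\xi_t,\bar\mu_t)]$ to both sides. As $\R^d\times[0,C_M]\times U$ is convex, we find
\[
\EE[\Delta H]=\EE\bigl[G_t^u(\xi_t^u)-G_t^u(\bar\xi_t)\bigr]=\EE\int_0^1\nabla G_t^u(\bar\xi_t+\theta\Delta\xi_t)\cdot\Delta\xi_t\dd\theta .
\]
By \eqref{eq:gradient}, the right-hand side equals $\EE[g_t\cdot\Delta Z_t+H_u(t)\cdot(u_t-\bar u_t)+\rho_t^u\cdot\Delta\xi_t]$. Substitution in \eqref{eq:classical} cancels the terms in $g$. Since $u_T=\bar u_T$, this proves \eqref{eq:increment}.
\end{proof}

\subsection{Directional cost expansion}

It remains to show that the last term of \eqref{eq:increment} is negligible along convex perturbations. Passing to a summable sequence of step sizes supplies both almost sure convergence and a dominating random variable.

\begin{theorem}\label{thm:derivative}
Under Assumptions~\ref{ass:lip} and~\ref{ass:diff}, for all $\bar u,v\in\Uad$,
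\[
\lim_{\varepsilon\downarrow0}\frac{J(\bar u+\varepsilon(v-\bar u))-J(\bar u)}{\varepsilon}=\EE\int_0^TH_u(t)\cdot(v_t-\bar u_t)\dd t .
\]
\end{theorem}

\begin{proof}
Every sequence in $(0,1]$ that tends to zero has a summable subsequence. It is therefore enough to take the limit along $\varepsilon_j\in(0,1]$ with $\sum_j\varepsilon_j<\infty$. Let a superscript $j$ refer to the admissible control $u^j=\bar u+\varepsilon_j(v-\bar u)$. By \eqref{eq:stability},
\[
\|Z^j-\bar Z\|_{\Sp^4}+\|\Delta\xi^j\|_{L^2(\fm)}\le C\varepsilon_j .
\]
In view of \eqref{eq:increment} and the Cauchy--Schwarz inequality, we only have to prove that $\rho^j\to0$ in $L^2(\fm)$.

By the choice of $\varepsilon_j$, the random variable
\[
\Xi=1+\sup_{t\le T}|\bar X_t|+\sum_j\sup_{t\le T}|Z_t^j-\bar Z_t|
\]
belongs to $L^4(\QQ)$. Hence $Z^j\to\bar Z$ uniformly in $t$, almost surely. Moreover, \eqref{eq:dom1} and \eqref{eq:dom2} hold for all $j$ at once, with this $\Xi$ and with $h=|\bar u|+|v|$.

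Fix a regular $t$. For continuous $\phi$ of at most quadratic growth, dominated convergence gives $\EE[M_t^j\phi(X_t^j)]\to\EE[\bar M_t\phi(\bar X_t)]$. By (S4), $\mu_t^{j,\tau}\to\bar\mu_t$ in $W_2$ for each $\tau$, and the fourth moments of these measures are bounded. Also $\xi^j_t\to\bar\xi_t$ almost surely. Assumption~\ref{ass:diff}(iii) and \eqref{eq:dom1} thus allow dominated convergence in \eqref{eq:G}, and we get
\[
\psi_t^j(y_j)\to\bar\psi_t(y),\qquad\nabla\psi_t^j(y_j)\to\nabla\bar\psi_t(y)\qquad\text{whenever }y_j\to y\text{ in }\R^d .
\]
The other summand of $G_t^j$, namely $H(t,\cdot,\bar\mu_t)$, is a $C^1$ function that does not depend on $j$. Consequently, $\fm$-a.e.,
\[
\nabla G_t^j(\bar\xi_t+\theta\Delta\xi_t^j)\to\nabla G_t^{\bar u}(\bar\xi_t)\qquad\text{for all }\theta\in[0,1].
\]
By \eqref{eq:dom2} and dominated convergence, $\rho^j\to0$ in $L^2(\fm)$.
\end{proof}

\section{A stochastic maximum principle}\label{sec:smp}

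Controls depend only on the observations, so the optimality condition involves the projection
\[
\widehat H_u=\EE^{\drm t\otimes\QQ}[H_u\mid\cP^Y],
\]
which is well defined by Proposition~\ref{prop:adjoint}. The last step is the standard localization argument, which is also the one used by \citet{xiongyang2026b}.

\begin{theorem}\label{thm:SMP}
Let Assumptions~\ref{ass:lip} and~\ref{ass:diff} hold, let $\bar u$ minimize $J$ over $\Uad$, and let $H_u$ be evaluated along $\bar u$ and the solution of \eqref{eq:adjoint}. Then, outside a $\drm t\otimes\QQ$-null set,
\begin{equation}\label{eq:SMP}
\widehat H_u(t)\cdot(w-\bar u_t)\ge0\qquad\text{for all }w\in U .
\end{equation}
In other words, $-\widehat H_u(t)$ lies in the normal cone of $U$ at $\bar u_t$. In particular, $\widehat H_u(t)=0$ a.e.\ on the set where $\bar u_t$ is interior to $U$.
\end{theorem}

\begin{proof}
Fix $w\in U$, and let $B=\{t<T,\ \widehat H_u(t)\cdot(w-\bar u_t)<0\}\in\cP^Y$. The control $v$ that equals $w$ on $B$ and $\bar u$ elsewhere is admissible, and $v-\bar u$ is $\cP^Y$-measurable and square integrable. Optimality and Theorem~\ref{thm:derivative} give
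\[
0\le\EE\int_0^TH_u(t)\cdot(v_t-\bar u_t)\dd t=\EE\int_0^T\mathbf 1_B\,\widehat H_u(t)\cdot(w-\bar u_t)\dd t .
\]
The last integrand is strictly negative on $B$, so $B$ is null. Discard these null sets for $w$ in a countable dense subset of $U$. Continuity in $w$ then yields \eqref{eq:SMP}, and the remaining assertions follow at once.
\end{proof}

\begin{remark}
The only integrability of the controls used above is $\|u\|_4<\infty$. All the results therefore remain true if $\Uad$ is replaced throughout by the larger class of $U$-valued $\FF^Y$-predictable controls with $\|u\|_4<\infty$.
\end{remark}

\section{Conclusion}

For a convex control set, bounded nonnegative intensities, and the stated Lipschitz and first-order regularity conditions, the maximum principle follows from Lipschitz stability of the state and one exact identity for the cost. The change in the physical distribution enters that identity only through the term $a\psi_t^u(x)$, so the state, the likelihood and the distribution never have to be differentiated with respect to the control. The identity holds under the reference probability and contains no division by the likelihood or the intensities. Histories that are impossible under the baseline control thus need no separate treatment.

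\end{document}
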